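# Performance Limits of Adaptation Algorithms With Time-Invariant Gains in Colored Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Limits are derived on the accuracy with which a finite impulse response (FIR) system can be tracked by linear time-invariant filtering of the instantaneous gradient. The input samples are bounded, independent and identically distributed, and the noise spectrum is bounded above and away from zero. Regression vectors are not assumed independent. A lower bound is obtained for all gain filters, horizons and parameter statistics. It is the error of a Wiener problem in which the covariance of a block of noise samples is replaced by its prediction error covariance. For slow variations generated by a linear state-space model, the bound is asymptotically attained if the input has constant modulus, the noise is a moving average of order below the number of taps, and the horizon is not one step. The attaining algorithm uses the feedback noise to whiten the measurement noise. Its mean square error (MSE) can lie below the optimum obtained by neglecting the feedback noise by an arbitrarily large factor. A second bound shows that any fixed relative improvement requires the predictor inside the loop to remain inaccurate, however slow the variations. For scalar two-tap systems with circular constant modulus inputs, the slow-variation limit is found without the moving average restriction.**

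***Index Terms*—Adaptive filtering, colored noise, lower bounds, tracking, Wiener filtering.**

## I. INTRODUCTION

Tracking a fading channel amounts to estimating the vector $h_t$ in the regression

$$y_t=\varphi_t^*h_t+v_t=\sum_{i=0}^{M-1}u_{t-i}h_t^i+v_t \tag{1}$$

from the measurements $y_t$ and a known scalar input $u_t$. The least mean squares (LMS) algorithm does so by accumulating the instantaneous gradient

$$g_t=\varphi_t\varepsilon_t,\qquad \varepsilon_t=y_t-\varphi_t^*\hat h_{t|t-1}. \tag{2}$$

Ahlén, Lindbom and Sternad [1] analyzed the constant-gain algorithms that result when the accumulator is replaced by causal, linear and time-invariant matrix filters:

$$\hat h_{t+1|t}=\mathcal M_1(q^{-1})g_t,\qquad \hat h_{t+k|t}=\mathcal M_k(q^{-1})g_t. \tag{3}$$

We call the first estimate the *loop predictor*. The second is the delivered estimate at horizon $k$. They coincide when $k=1$.

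For white inputs of unit variance, the analysis in [1] rests on the identity

$$g_t+\hat h_{t|t-1}=h_t+\varphi_tv_t+(\varphi_t\varphi_t^*-I)(h_t-\hat h_{t|t-1}). \tag{4}$$

The last term is the *feedback noise*. If it is deleted, choosing (3) becomes a Wiener problem [2], [3], whose minimal error we call the *Wiener level*. For stable parameter models, [1, Lemma 2] shows that the feedback noise of a Wiener design becomes negligible as the variations slow down. For faster variations, it adds a nonnegative term to the error in [1, Ths. 2 and 3]. One might therefore expect the Wiener level to limit the whole class (3).

In colored noise it does not, and this paper locates the actual limit. For slow variations, each of three classes of estimators is governed by its own covariance matrix of $M$ consecutive noise samples.

| Class | Covariance that sets the limit |
|---|---|
| (3), with an accurate loop predictor | unconditional |
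| (3), with $k\ne1$ | after linear estimation from all earlier samples |
| Kalman estimator | after linear estimation from all other samples |

Under the basic assumptions of Section II, the middle row is always a lower bound. It is attained for constant modulus inputs in moving average (MA) noise of order below $M$. Such noise arises when interferers send white symbols through fixed channels no longer than the desired one. Both gaps in the table can be arbitrarily large.

The closest earlier results are those of [1]–[3] and Benveniste's optimization of small-gain algorithms [4], which leads to the first row. Tracking with dependent regressors is analyzed in [5]. Recent work on filtered gradients treats momentum LMS [6] and dynamic adaptation gains [7], while [8] and [9] give exact analyses of LMS with shift-structured regressors. To our knowledge, no earlier work determines the optimum over arbitrary matrix filters in (3), or shows that it can lie below the Wiener level.

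Two ideas used here have precedents. In instrumental variable estimation of constant parameters, one-sided restrictions on the instruments lead to efficiency bounds that involve a spectral factor [10], [11]. In our problem, a one-sided restriction is imposed by the adaptation loop itself. Subtracting filtered past residuals is familiar from pseudolinear regression [12]. We show that this operation is already contained in (3), and that it attains the bound.

Section III derives the lower bounds, which hold at every finite time and for any speed of variation. Section IV presents the construction, the exact limits for slow variations, and examples.

## II. PRELIMINARIES

*Notation:* The asterisk denotes conjugate transpose and $q^{-1}$ the unit delay. We write $|\cdot|$ for the Euclidean or spectral norm and $|\cdot|_F$ for the Frobenius norm. For random vectors, $\langle x\rangle=E\,xx^*$ and $\|x\|^2=E|x|^2$. Matrix inequalities refer to the semidefinite order. A square polynomial matrix $C(q^{-1})$ is stable if all zeros of $\det C(z^{-1})$ lie in $|z|<1$. All filters start at rest at $t=0$.

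### A. Basic Assumptions

The vectors $y_t$, $v_t$ and $h_t^i$ belong to $\mathbb C^n$. The vector $h_t$ stacks $M\ge2$ taps, and $\varphi_t^*=(u_tI,\dots,u_{t-M+1}I)$. A superscript $i=0,\dots,M-1$ selects a block.

*Assumption 1:* The processes $u$, $h$ and $v$ are mutually independent. The $u_t$, $t\in\mathbb Z$, are independent and identically distributed, with $Eu_t=0$, $E|u_t|^2=1$ and $|u_t|^2\le b$. The parameters have finite second moments, and $h_t=0$ for $t<0$. The noise is wide-sense stationary with zero mean, and its spectral density obeys $\lambda_-I\le\Phi_v\le\lambda_+I$, where $0<\lambda_-\le\lambda_+<\infty$.

Densities are normalized so that, for deterministic row vectors $a_s$,

$$\lambda_-\sum_s|a_s|^2\le\Big\|\sum_sa_sv_s\Big\|^2\le\lambda_+\sum_s|a_s|^2. \tag{5}$$

The noise is called MA($m$) if $Ev_tv_s^*=0$ for $|t-s|>m$. Spectral factorization [13] then gives $v_t=C(q^{-1})w_t$, where $w_t$ is the innovation and $C$ is monic, stable and of degree at most $m$.

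### B. Three Noise Covariances

Let $V_r$ stack $v_r,\dots,v_{r+M-1}$, and put $\Sigma_0=\langle V_0\rangle$. Let $\Sigma_1$ be the error covariance of the best linear estimate of $V_0$ from $\{v_s:s<0\}$. Let $\Sigma_2$ be the corresponding matrix when $\{v_s:s\ge M\}$ is also available. By (5),

$$\Sigma_0\ge\Sigma_1\ge\Sigma_2\ge\lambda_-I.$$

By the interpolation formula [13], $\Sigma_2^{-1}$ is the $M\times M$ block Toeplitz matrix generated by $\Phi_v^{-1}$. The three matrices coincide for white noise.

### C. Tracking Error and a Reference Problem

Write (3) as

$$\hat h_{t|t-1}=\sum_{j=1}^{t}K_jg_{t-j},\qquad \hat h_{t+k|t}=\sum_{j=0}^{t}N_jg_{t-j}, \tag{6}$$

where $N_j=K_{j+1}$ if $k=1$. The deterministic matrices $K_j$ and $N_j$ are otherwise arbitrary. Performance is measured by

$$P_k(t)=\langle h_{t+k}-\hat h_{t+k|t}\rangle,\qquad J_k=\limsup_{t\to\infty}\operatorname{tr}P_k(t).$$

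For $\Sigma>0$, the *reference problem* is to estimate $h_{t+k}$ linearly from $f_0,\dots,f_t$, where

$$f_t=h_t+\eta_t,\qquad \eta_t^i=\nu_{t-i}^i. \tag{7}$$

Here $\nu_r$ is white with zero mean and covariance $\Sigma$, and is uncorrelated with $h$. The minimal error matrix is denoted $W_k(t;\Sigma)$.

The choice $\nu_r=u_r^*V_r$ gives $\eta_t=\varphi_tv_t$. Hence $W_k(t;\Sigma_0)$ is the Wiener level.

### D. Example for MA(1) Noise

Let $n=1$, $M=2$ and $v_t=w_t+cw_{t-1}$, with $0<c<1$ and $\|w_t\|=1$. Then

$$\Sigma_0=\begin{pmatrix}1+c^2&c\\c&1+c^2\end{pmatrix},\quad \Sigma_1=\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix},\quad \Sigma_2=\begin{pmatrix}1&c\\c&1\end{pmatrix}. \tag{8}$$

## III. LOWER BOUNDS

### A. Arbitrary Gains

Consider first any estimator of the form

$$\hat h_{t+k|t}=\sum_{s=0}^tG_sy_s, \tag{9}$$

where the matrices $G_s$ are bounded functions of the input sequence. The best of these is the Kalman estimator, that is, the linear least mean square estimator conditioned on the input. Put $G_s=0$ outside $0\le s\le t$, and define

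$$G_{s,r}=E[G_su_r],\qquad B_r=(G_{r,r},\dots,G_{r+M-1,r}),$$

$$\Lambda=\Big\langle h_{t+k}-\sum_sE[G_s\varphi_s^*]h_s\Big\rangle.$$

*Lemma 1:* Under Assumption 1, the estimator (9) satisfies

$$P_k(t)\ge\Lambda+\Big\langle\sum_sG_sv_s\Big\rangle\ge\Lambda+\sum_r\Big\langle\sum_sG_{s,r}v_s\Big\rangle. \tag{10}$$

In (7), with uncorrelated $\nu_r$, the estimate $\sum_sE[G_s\varphi_s^*]f_s$ has error matrix

$$\Lambda+\sum_rB_r\langle\nu_r\rangle B_r^*. \tag{11}$$

*Lemma 2:* The algorithm (2), (6) has the form (9), with

$$G_s=\Big(N_{t-s}-\sum_{j=1}^{t-s}G_{s+j}\varphi_{s+j}^*K_j\Big)\varphi_s. \tag{12}$$

In particular, $G_s$ depends only on $u_{s-M+1},\dots,u_t$.

*Proofs:* See Appendix A.

Thus the weight given to $y_s$ may depend on later inputs, but never on inputs older than those in $\varphi_s$. This asymmetry produces the bound.

*Theorem 1:* Under Assumption 1, every algorithm (2), (3) satisfies

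$$P_k(t)\ge W_k(t;\Sigma_1) \tag{13}$$

for all $k$ and $t\ge0$. Every estimator (9) satisfies $P_k(t)\ge W_k(t;\Sigma_2)$.

*Proof:* By Lemma 2, $G_{s,r}=0$ for $s\ge r+M$. Therefore

$$\sum_sG_{s,r}v_s=B_rV_r+\sum_{s<r}G_{s,r}v_s. \tag{14}$$

By the definition of $\Sigma_1$, this vector has covariance at least $B_r\Sigma_1B_r^*$. Then (10) and (11) give (13). For a general estimator (9), terms with $s\ge r+M$ are also present, and the same argument applies with $\Sigma_2$. ∎

*Remark 1:* The proof uses only the last assertion of Lemma 2. Hence (13) also covers linear state recursions driven by $y_t$ whose coefficients are bounded functions of $t$ and $\varphi_t$, such as regularized normalized LMS.

### B. Accurate Loop Predictors

The designs of [2] and [3] select $\mathcal M_1$ to make the one-step error small. The next result shows that succeeding in this rules out any substantial gain over the Wiener level, at every horizon.

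*Theorem 2:* Let Assumption 1 hold, and put

$$p_0=\frac{\lambda_-^2}{\lambda_+b^2M^2(M-1)}.$$

If the loop predictor has $J_1<p_0$, then for every $k$, $\mathcal M_k$ and $t\ge0$,

$$P_k(t)\ge\Big(1-\sqrt{J_1/p_0}\Big)^2\,W_k(t;\Sigma_0). \tag{15}$$

*Proof:* See Appendix B.

The constant $p_0$ does not depend on the parameter variations. A fixed relative improvement on the Wiener level thus requires a loop error that stays bounded away from zero as the variations slow down.

## IV. USING THE TIME-VARYING FEEDBACK

### A. A Whitening Filter in the Loop

Select a stable $n\times n$ polynomial matrix $C(q^{-1})=\sum_{j=0}^{M-1}C_jq^{-j}$ with $C_0=I$. Let $S$ be the $M\times M$ matrix with ones just below the diagonal and zeros elsewhere, and define

$$\mathbf C(q^{-1})=\sum_{j=0}^{M-1}(S^j\otimes C_j)q^{-j}.$$

Given learning filters $\mathcal L_l=\sum_{j\ge0}L_{l,j}q^{-j}$, $l\in\{1,k\}$, combine (2) with

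$$f_t=\mathbf Cg_t+\theta_t,\qquad \theta_{t+1}=\mathcal L_1f_t,\qquad \hat h_{t+k|t}=\mathcal L_kf_t, \tag{16}$$

$$\hat h_{t|t-1}=\theta_t+d_t,\qquad d_t^0=0,\qquad d_t^i=C_ig_{t-i}^0\quad(i\ge1). \tag{17}$$

All operations on $g_t$ are causal, linear and time-invariant. The algorithm therefore belongs to (3) if $k\ne1$ or $C=I$. For $C=I$, it is the learning filter structure of [1].

The term $d_t$ is a deliberate error in the loop predictor. Since $g_t^0=u_t^*\varepsilon_t$, an input with $|u_t|=1$ gives $\varphi_t^*d_t=\sum_{i\ge1}C_i\varepsilon_{t-i}$. Hence

$$C(q^{-1})\varepsilon_t=y_t-\varphi_t^*\theta_t. \tag{18}$$

The time-varying loop has thus implemented the fixed filter $C^{-1}$.

With $w=C^{-1}v$ in steady state, define

$$\Sigma(C)=\mathbf C(1)\,\langle\operatorname{col}(w_0,\dots,w_{M-1})\rangle\,\mathbf C(1)^*. \tag{19}$$

Clearly $\Sigma(I)=\Sigma_0$. If the noise is MA($M-1$) and $C$ is its spectral factor, the error in predicting $v_i$ from $\{v_s:s<0\}$ is $\sum_{j\le i}C_jw_{i-j}$. In that case $\Sigma(C)=\Sigma_1$.

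Let $J_l^\circ$ denote the upper limit, as $t\to\infty$, of the MSE of $\mathcal L_l$ in the reference problem with $\Sigma=\Sigma(C)$. The speed of adaptation is measured by

$$\delta=\Big(\max_l\sum_j|L_{l,j}|\Big)\Big(\max_l\sup_j|L_{l,j}|\Big).$$

*Theorem 3:* Let Assumption 1 hold and let $J_1^\circ<\infty$. Suppose either that $C=I$, or that $|u_t|=1$ and $k\ne1$. There is a constant $\kappa$, depending only on $n$, $M$, $b$ and $C$, with the following property. If $\delta\le1/\kappa$, then $h_t-\theta_t$ and $\varepsilon_t$ are bounded in mean square, and

$$\sqrt{J_k}\le\sqrt{J_k^\circ}+\kappa\Big(\sqrt{\delta J_1^\circ}+\delta\sqrt{\lambda_+}\Big). \tag{20}$$

*Proof:* See Appendix C.

### B. Slow Variations

*Assumption 2:* The parameters are generated by

$$h_t=Hz_t,\qquad z_{t+1}=(I+\gamma A)z_t+\gamma e_t,\qquad z_0=0,$$

where $\gamma>0$ and $e_t$ is white with zero mean and covariance $Q$. In the continuous-time sense, $(A,H)$ is detectable and $(A,Q^{1/2})$ is stabilizable.

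This includes random walks, integrated random walks and slow oscillations. We let $\gamma\to0$ with $A$, $H$, $Q$, $k$ and the input and noise statistics fixed. Define $\Pi(\Sigma)=\operatorname{tr}HXH^*$, where $X$ is the stabilizing solution of

$$AX+XA^*+Q=XH^*\Sigma^{-1}HX. \tag{21}$$

*Lemma 3:* Under Assumption 2, $\Pi$ is continuous on $\Sigma>0$, and the following hold.

a) In (7), let the $\nu_r$ be uncorrelated, with $\langle\nu_r\rangle\ge\lambda I$ for a fixed $\lambda>0$, and $\langle\nu_r\rangle\ge\Sigma$ for $r\ge r_0(\gamma)$. Then the lower limit, as $t\to\infty$, of the minimal MSE is at least $\gamma\Pi(\Sigma)-o(\gamma)$.

b) In the reference problem with covariance $\Sigma$, there are stable rational filters $\mathcal L_1,\mathcal L_k$ with $\delta=O(\gamma)$ and $J_l^\circ=\gamma\Pi(\Sigma)+o(\gamma)$.

*Proof:* See Appendix D.

We can now state the main result. Let $J_k^{\rm opt}$ be the infimum of $J_k$ over all algorithms (2), (3), and let $J_k^{\rm Kal}$ be the value for the Kalman estimator.

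*Theorem 4:* Under Assumptions 1 and 2, the following hold as $\gamma\to0$.

a) $J_1^{\rm opt}/\gamma\to\Pi(\Sigma_0)$. More generally, for any $k$, the least value of $\liminf J_k/\gamma$ over families of algorithms with $J_1\to0$ is $\Pi(\Sigma_0)$.

b) If $k\ne1$, $|u_t|=1$ and the noise is MA($M-1$), then

$$J_k^{\rm opt}/\gamma\to\Pi(\Sigma_1).$$

The limit is attained by (16), (17), with $C$ equal to the spectral factor of the noise.

c) For every $k$, $J_k^{\rm Kal}/\gamma\to\Pi(\Sigma_2)$.

*Proof:* See Appendix E.

The value in a) is that of small-gain theory [4]. What is added here is the converse for gains of any size and structure. Part c) is the tracking counterpart of generalized least squares and is included for comparison.

*Remark 2:* The horizon $k=1$ is exceptional only because (3) then requires the delivered estimate to be the one used in (2). The internal signal $\theta_{t+1}$ of the algorithm in b) is itself a one-step predictor at the level $\Pi(\Sigma_1)$.

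### C. Two Taps and General Noise

For scalar two-tap systems, the limit can be found without a moving average assumption. The result also shows that this assumption cannot be dropped from Theorem 4b.

*Theorem 5:* Let Assumptions 1 and 2 hold, with $n=1$, $M=2$, $|u_t|=1$, $Eu_t^2=0$ and $k\ne1$. Then

$$\lim_{\gamma\to0}J_k^{\rm opt}/\gamma=\inf_{c\in\mathbb C,\ |c|<1}\Pi\big(\Sigma(1+cq^{-1})\big). \tag{22}$$

For $A=0$ and $H=Q=I$, this limit equals $\Pi(\Sigma_1)$ if and only if the noise is MA(1).

*Proof:* See Appendix F.

### D. Illustration of Theorem 4

In all examples, $|u_t|=1$, $k\ne1$ and $A=0$. The limit $\gamma\to0$ is taken first.

*Example 1 (Two Equally Varying Taps):* Let $H=Q=I$, with the noise of Section II-D. Then

$$\Pi(\Sigma)=\operatorname{tr}\Sigma^{1/2}=\big(\operatorname{tr}\Sigma+2\sqrt{\det\Sigma}\big)^{1/2}. \tag{23}$$

As $c\to1$, the three matrices (8) give $1+\sqrt3$, $\sqrt5$ and $\sqrt2$. With the filters of Appendix D, the asymptotically optimal constant-gain algorithm is

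$$d_t=\begin{pmatrix}0\\cg_{t-1}^0\end{pmatrix},\qquad \hat h_{t|t-1}=\theta_t+d_t,\qquad \theta_{t+1}=\theta_t+\gamma\Sigma_1^{-1/2}(g_t+d_t),$$

with $\hat h_{t+k|t}=\theta_{t+1}$. It is a matrix-step LMS algorithm with one extra delay element.

In the remaining examples, $z_t$ is scalar, $Q=1$ and $|H|=1$. Then $\Pi(\Sigma)=(H^*\Sigma^{-1}H)^{-1/2}$.

*Example 2 (One Varying Tap):* Let $n=1$ and $v_t=(1+cq^{-1})^{M-1}w_t$, with $0<c<1$ and unit innovation variance. The inverse filter has coefficients $D_j=(-c)^j\binom{M-2+j}{j}$. If $H$ selects tap $i$, then (19) and the interpolation formula give

$$\Pi(\Sigma_1)^{-2}=\sum_{j=0}^{M-1-i}D_j^2,\qquad \Pi(\Sigma_2)^{-2}=\sum_{j=0}^{\infty}D_j^2.$$

For the first tap, $\Pi(\Sigma_0)^2$ is the error variance in estimating $v_0$ from $v_1,\dots,v_{M-1}$. It is at least the backward innovation variance, which is one. Hence

$$\frac{\Pi(\Sigma_0)}{\Pi(\Sigma_1)}\ge c^{M-1}\binom{2M-3}{M-1}.$$

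For $c>1/4$, the gain over the Wiener level grows exponentially with $M$.

For the last tap, $\Pi(\Sigma_1)=1$, whereas $\Pi(\Sigma_2)=\sqrt{1-c^2}$ when $M=2$. The Kalman estimator can thus outperform every algorithm (3) by an arbitrarily large factor.

*Example 3 (Three Antennas and Two Interferers):* Let $n=3$, $M=2$ and

$$v_t=(\alpha_t,\ \alpha_{t-1}+\beta_t,\ \beta_{t-1})^T+\sigma\omega_t,$$

where $\alpha$, $\beta$ and the three components of $\omega$ are mutually uncorrelated white sequences of unit variance. After a permutation, $\Sigma_0-\sigma^2I$ consists of two blocks $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and two unit entries. Therefore $\Sigma_0\ge\frac{3-\sqrt5}{2}I$, and $\Pi(\Sigma_0)>0.61$ for every $H$ and $\sigma>0$.

The combination $v_{0,3}-v_{-1,2}+v_{-2,1}$, where the second index denotes the antenna, is free of interference and has variance $3\sigma^2$. Thus $(\Sigma_1)_{33}\le3\sigma^2$. If $H_3$ is the entry of $H$ for tap 0 at antenna 3, the Cauchy–Schwarz inequality gives

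$$\Pi(\Sigma_1)\le\sqrt3\,\sigma/|H_3|.$$

For almost every direction $H$, the ratio $\Pi(\Sigma_0)/\Pi(\Sigma_1)$ is therefore unbounded as $\sigma\to0$. Every algorithm with an accurate loop predictor remains limited by the interference, while (16), (17) does not.

## V. CONCLUDING REMARKS

Under Assumption 1, time-invariant filtering of the gradient is limited by the prediction error covariance of the noise. Under the conditions of Theorem 4b, this limit is exact, and it is reached by an algorithm of fixed order.

The result restricts extensions of [1, Th. 3] from diagonal to general filters. That theorem treats the feedback noise as uncorrelated with $h$ and with $\varphi v$. By (4), such an approximation always yields an error at or above the Wiener level. Example 3 shows that, for nondiagonal gains in colored noise, it can be wrong by an arbitrary factor, even with two taps, constant modulus and slow variations.

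The bounds concern the gradient of the given regression. Lengthening or prefiltering the regressor changes the class, and Appendix E uses this fact to approach the Kalman performance. The construction also presupposes known noise statistics.

For $k\ne1$, outside the cases of Theorems 4b and 5, we have only placed the normalized optimum asymptotically between $\Pi(\Sigma_1)$ and $\Pi(\Sigma_0)$. For constant modulus inputs, the upper value improves to $\inf_C\Pi(\Sigma(C))$. Whether this is exact for $M\ge3$ remains open.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

The error of (9) is

$$\Big(h_{t+k}-\sum_sG_s\varphi_s^*h_s\Big)-\sum_sG_sv_s.$$

The two terms are orthogonal, since $v$ has zero mean and is independent of $(u,h)$. By Jensen's inequality conditioned on $h$, the first has second moment at least $\Lambda$.

The variables $u_r^*$ are orthonormal. Conditioned on $v$, the coefficient of $\sum_sG_sv_s$ along $u_r^*$ is $\sum_sG_{s,r}v_s$. Bessel's inequality then completes (10).

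Block $i$ of $E[G_s\varphi_s^*]$ is $G_{s,s-i}$. Hence

$$\sum_sE[G_s\varphi_s^*]\eta_s=\sum_{s,i}G_{s,s-i}\nu_{s-i}^i=\sum_rB_r\nu_r,$$

which gives (11).

For Lemma 2, (2) and (6) imply

$$y_s=\varepsilon_s+\sum_{j=1}^s\varphi_s^*K_j\varphi_{s-j}\varepsilon_{s-j}.$$

Define $G_t,G_{t-1},\dots,G_0$ by (12). The coefficient of $\varepsilon_s$ in $\sum_sG_sy_s$ is then

$$G_s+\sum_{j=1}^{t-s}G_{s+j}\varphi_{s+j}^*K_j\varphi_s=N_{t-s}\varphi_s,$$

as required by (6). Boundedness and the stated dependence on the inputs follow by backward induction. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $m=\sum_{j=1}^{M-1}|K_j|$ and $\chi=\sqrt{\lambda_+/\lambda_-}$. Note that $|\varphi_s|^2\le bM$.

*Step 1: A bound in terms of $m$.* Fix a row vector $a$, and let $\mathcal N=\|\sum_saG_sv_s\|$. By (5), conditioned on $u$,

$$\mathcal N^2\ge\lambda_-\sum_sE|aG_s|^2. \tag{B.1}$$

Define $T_s=\sum_{j=1}^{M-1}G_{s+j}\varphi_{s+j}^*K_j\varphi_s$ for $0\le s\le t$. By Lemma 2, $G_s+T_s$ is a function of $\{u_r:r>s\}$ multiplied by $\varphi_s$. Since $E\varphi_s=0$, it follows that $G_{s,r}=-E[T_su_r]$ for $r>s$. The inequalities of Bessel and Minkowski, together with (B.1), give

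$$\Big(\sum_s\sum_{r>s}|aG_{s,r}|^2\Big)^{1/2}\le\Big(\sum_sE|aT_s|^2\Big)^{1/2}\le\frac{bMm\,\mathcal N}{\sqrt{\lambda_-}}.$$

Solve (14) for $B_rV_r$, multiply by $a$, and apply the triangle inequality jointly over $r$. By (5) and the second inequality in (10),

$$\Big(\sum_raB_r\Sigma_0B_r^*a^*\Big)^{1/2}\le(1+\chi bMm)\,\mathcal N.$$

Since $a$ is arbitrary, (10) and (11) yield

$$P_k(t)\ge(1+\chi bMm)^{-2}\,W_k(t;\Sigma_0). \tag{B.2}$$

*Step 2: A bound on $m$.* Take $p\in(J_1,p_0)$ and a time $\tau\ge M$ with $\operatorname{tr}P_1(\tau)\le p$. Apply Lemma 2 to $\hat h_{\tau+1|\tau}$, and let $\mu_j^2=E|G_{\tau+1-j}|_F^2$ for its weights. Summing (B.1) over the coordinate vectors $a$ and using (10) gives $\lambda_-\sum_j\mu_j^2\le p$.

For $s=\tau+1-j$, (12) reads

$$K_j\varphi_s=G_s+\sum_{i=1}^{j-1}G_{s+i}\varphi_{s+i}^*K_i\varphi_s.$$

Since $E|K_j\varphi_s|_F^2=|K_j|_F^2$, we obtain

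$$|K_j|\le\mu_j+bM\sum_{i=1}^{j-1}\mu_{j-i}|K_i|.$$

Summation over $1\le j\le M-1$ gives $bMm\le\rho(1+bMm)$, where

$$\rho=bM\sqrt{(M-1)p/\lambda_-},\qquad \chi\rho=\sqrt{p/p_0}<1.$$

Thus $bMm\le\rho/(1-\rho)$. Since $\chi\ge1$,

$$1+\chi bMm\le1+\frac{\chi\rho}{1-\chi\rho}=\frac1{1-\chi\rho}.$$

Insert this in (B.2) and let $p\downarrow J_1$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Step 1: The error equation.* Let $x_t=h_t-\theta_t$ and $C^{-1}=\sum_jD_jq^{-j}$. The $D_j$ decay exponentially, and $\mathbf C^{-1}=\sum_j(S^j\otimes D_j)q^{-j}$. Put $w_t=\sum_{j=0}^tD_jv_{t-j}$, with $w_t=x_t=0$ for $t<0$. By (18), which is trivially valid when $C=I$,

$$g_t=\varphi_tw_t+\sum_{j\ge0}\varphi_tD_j\varphi_{t-j}^*x_{t-j}.$$

Block $(i,i')$ of $\varphi_tD_j\varphi_{t-j}^*$ is $u_{t-i}^*u_{t-j-i'}D_j$, so the mean of this matrix is $S^j\otimes D_j$. Define

$$Z_{t,j}=\varphi_tD_j\varphi_{t-j}^*-S^j\otimes D_j,\qquad \xi_t=\sum_{j\ge0}Z_{t,j}x_{t-j}.$$

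Then $g_t=\mathbf C^{-1}x_t+\varphi_tw_t+\xi_t$, and (16) becomes

$$f_t=h_t+\mathbf C(\varphi_tw_t)+\mathbf C\xi_t. \tag{C.1}$$

Block $i$ of the middle term is $u_{t-i}^*\sum_{j\le i}C_jw_{t-j}=\nu_{t-i}^i$, where

$$\nu_r=u_r^*\,\mathbf C(1)\operatorname{col}(w_r,\dots,w_{r+M-1}).$$

These vectors have zero mean and are uncorrelated with each other and with $h$. Their covariances tend to $\Sigma(C)$. Since the $L_{l,j}$ are summable, the signals

$$\tilde h^\circ_{l,t}=h_{t+l}-\mathcal L_l\big(h_t+\mathbf C(\varphi_tw_t)\big)$$

satisfy $\limsup_t\|\tilde h^\circ_{l,t}\|^2=J_l^\circ$. With $\mathcal R_l=\mathcal L_l\mathbf C=\sum_jR_{l,j}q^{-j}$,

$$x_{t+1}=\tilde h_{1,t}^\circ-\mathcal R_1\xi_t,\qquad h_{t+k}-\hat h_{t+k|t}=\tilde h_{k,t}^\circ-\mathcal R_k\xi_t. \tag{C.2}$$

*Step 2: A bound on $\mathcal R_l\xi_t$.* Assume $\delta\le1$, and let $\kappa$ denote constants depending only on $n,M,b,C$. Put

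$$\alpha=\max_l\sum_j|R_{l,j}|,\qquad \beta=\max_l\sup_j|R_{l,j}|.$$

Then $\beta^2\le\alpha\beta\le\kappa\delta$ and $\sum_j|R_{l,j}|^2\le\alpha\beta$.

Let $\bar x=\max_{s\le t}\|x_s\|$ and $\sigma=\sqrt{\lambda_+}$. Since $|Z_{s,j}|\le(bM+1)|D_j|$, we have $\|\varphi_sw_s+\xi_s\|\le\kappa(\sigma+\bar x)$ for $s\le t$.

As is usual in averaging arguments, we remove the most recent updates:

$$x_s^\circ=x_s+\sum_{i=1}^{M-1}R_{1,i-1}(\varphi_{s-i}w_{s-i}+\xi_{s-i}).$$

Then $\|x_s-x_s^\circ\|\le\kappa\beta(\sigma+\bar x)$. Let $\mathcal F_s$ be generated by the entire processes $h$ and $v$, and by $\{u_r:r\le s\}$. By (16) and (C.1), $x_s^\circ$ is $\mathcal F_{s-M}$-measurable.

Fix $j$. The vector $Z_{s,j}x_{s-j}^\circ$ is $\mathcal F_s$-measurable. Its conditional mean given $\mathcal F_{s-j-M}$ is zero, because $Z_{s,j}$ is a centered function of $u_{s-j-M+1},\dots,u_s$. The terms of the sum below are therefore orthogonal within each residue class of $s$ modulo $j+M$. Hence

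$$\Big\|\sum_{s\le t}R_{l,t-s}Z_{s,j}x_{s-j}^\circ\Big\|\le\kappa|D_j|\sqrt{(j+M)\alpha\beta}\,\max_{s\le t}\|x_s^\circ\|.$$

Sum over $j$, and bound the contribution of $x-x^\circ$ by the triangle inequality. This gives

$$\|\mathcal R_l\xi_t\|\le\kappa\sqrt{\alpha\beta}\,\big(\bar x+\beta(\sigma+\bar x)\big)+\kappa\alpha\beta(\sigma+\bar x)\le\kappa'\big(\sqrt\delta\,\bar x+\delta\sigma\big), \tag{C.3}$$

where $\kappa'$ is another such constant.

*Step 3: Closing the loop.* Let $\kappa'\sqrt\delta\le1/2$. Since $\sup_t\|\tilde h_{1,t}^\circ\|<\infty$, (C.2) and (C.3) show by induction that $\|x_t\|$ is bounded. By (18), so is $\|\varepsilon_t\|$.

All estimates in Step 2 come from convolutions with summable sequences. By dominated convergence, (C.3) therefore also holds for $\limsup_t\|\mathcal R_l\xi_t\|$, with $\bar x=\limsup_t\|x_t\|$. The first equation in (C.2) now gives $\bar x\le2\sqrt{J_1^\circ}+2\kappa'\delta\sigma$. The second then gives (20). ∎

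## APPENDIX D
## PROOF OF LEMMA 3

We use two standard facts for detectable and stabilizable models with positive definite measurement noise covariance [14]. First, (21) has a unique Hermitian solution for which $A_c=A-\Gamma H$, with $\Gamma=XH^*\Sigma^{-1}$, is Hurwitz. Second, the discrete Riccati recursion converges from any semidefinite initial value to the unique stabilizing solution of its algebraic equation.

The derivative of (21) with respect to $X$ is the invertible map $Y\mapsto A_cY+YA_c^*$. The implicit function theorem thus gives continuity of $\Pi$.

Put $F=I+\gamma A$, and set $z_r=e_r=0$ for $r<0$. For fixed $l$, uniformly in $t$,

$$\|h_{t+l}-HF^{l-1}z_{t+1}\|=O(\gamma). \tag{D.1}$$

*Part a.* The error of a linear estimate is monotone in each $\langle\nu_r\rangle$. We may therefore assume $\lambda I\le\Sigma$, and take $\langle\nu_r\rangle=\lambda I$ for $r<r_0$ and $\langle\nu_r\rangle=\Sigma$ otherwise.

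The observations $f_0,\dots,f_t$ are contained in the vectors

$$\check f_r=\operatorname{col}(f_r^0,f_{r+1}^1,\dots,f_{r+M-1}^{M-1})=H_\gamma z_r+\nu_r+\gamma\zeta_r,\qquad -M<r\le t.$$

Here $H_\gamma$ has block rows $H^iF^i$, and $\zeta_r^i=H^i\sum_{j=0}^{i-1}F^{i-1-j}e_{r+j}$, where $H^i$ is block row $i$ of $H$.

Let an estimate $\sum_rU_r\check f_r$ have root mean square error $\epsilon$. Then $\epsilon^2\ge\lambda\sum_r|U_r|_F^2$. Since $\zeta_r$ is a finite moving average of $e$ with bounded coefficients, $\|\sum_rU_r\zeta_r\|=O(\epsilon)$, uniformly in $t$ and small $\gamma$. By (D.1), $\sum_rU_r(H_\gamma z_r+\nu_r)$ thus estimates $HF^{k-1}z_{t+1}$ with root mean square error at most

$$(1+O(\gamma))\epsilon+O(\gamma). \tag{D.2}$$

The latter is a standard Kalman problem. It is detectable and stabilizable for small $\gamma$, because $I+\gamma(A'+o(1))$ is stable whenever $A'$ is Hurwitz. Writing the state prediction error covariance as $\gamma X_\gamma$, its algebraic Riccati equation is

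$$AX_\gamma+X_\gamma A^*+\gamma AX_\gamma A^*+Q=FX_\gamma H_\gamma^*(\Sigma+\gamma H_\gamma X_\gamma H_\gamma^*)^{-1}H_\gamma X_\gamma F^*.$$

The implicit function theorem provides a Hermitian solution $X_\gamma\to X$. Its closed-loop matrix is $I+\gamma(A_c+o(1))$, so it is the stabilizing solution. The limiting minimal MSE of the Kalman problem is therefore $\gamma\Pi(\Sigma)+o(\gamma)$. Comparison with (D.2) proves a).

*Part b.* Let $T=I+\gamma A_c$. Use $\hat z_{t+1}=T\hat z_t+\gamma\Gamma f_t$, and estimate $h_{t+l}$ by $HF^{l-1}\hat z_{t+1}$. Then $L_{l,j}=\gamma HF^{l-1}T^j\Gamma$. A quadratic Lyapunov function for $A_c$ gives $|T^j|\le\kappa e^{-\gamma j/\kappa}$ for small $\gamma$, with $\kappa$ independent of $\gamma$. Hence $\delta=O(\gamma)$.

The state error obeys

$$\tilde z_{t+1}=T\tilde z_t+\gamma e_t-\gamma\Gamma\eta_t.$$

Replace $\eta_t$ by $\nu_t$. Apart from at most $2M$ boundary terms of size $O(\gamma)$, the coefficient of $\nu_{t-j}$ changes by $O(\gamma^2e^{-\gamma j/\kappa})$. The change in $\tilde z_{t+1}$ thus has norm $O(\gamma)$.

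After the replacement, the limiting covariance is $\gamma Y$, where

$$A_cY+YA_c^*+\gamma A_cYA_c^*+Q+\Gamma\Sigma\Gamma^*=0.$$

At $\gamma=0$, the unique solution is $X$, by (21). Hence $Y\to X$, and (D.1) completes the proof. ∎

## APPENDIX E
## PROOF OF THEOREM 4

Insert the filters of Lemma 3b, designed for $\Sigma(C)$, into Theorem 3. Since $\delta$ and $J_1^\circ$ are $O(\gamma)$, the last term in (20) is $O(\gamma)$. For every fixed $C$ allowed by Theorem 3,

$$J_k\le\gamma\,\Pi(\Sigma(C))+o(\gamma). \tag{E.1}$$

For a), take $C=I$. Then (E.1) holds at both horizons $1$ and $k$, so $J_1\to0$. Conversely, Theorem 2 and Lemma 3a give $\liminf J_k/\gamma\ge\Pi(\Sigma_0)$ whenever $J_1\to0$. This includes all families within $o(\gamma)$ of $J_1^{\rm opt}$.

For b), use the spectral factor in (E.1). The converse follows from Theorem 1 and Lemma 3a.

The lower bound in c) follows in the same way. For the upper bound, regard (1) as a system with input $u_{t+\ell}$ and $M+2\ell$ taps, of which the first and last $\ell$ are zero. Apply (E.1) with $C=I$ to this system, and retain the $M$ central taps. The resulting estimator has the form (9), so the Kalman estimator is at least as accurate.

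For the enlarged system, (21) involves only the central block of the inverse covariance of $M+2\ell$ noise samples. By the Schur complement formula, this block is $(\Sigma^{(\ell)})^{-1}$, where $\Sigma^{(\ell)}$ is the error covariance in estimating $V_0$ from $\ell$ samples on each side. Thus $\limsup J_k^{\rm Kal}/\gamma\le\Pi(\Sigma^{(\ell)})$. Finally, $\Sigma^{(\ell)}\to\Sigma_2$ as $\ell\to\infty$, and $\Pi$ is continuous. ∎

## APPENDIX F
## PROOF OF THEOREM 5

The upper bound in (22) is (E.1). For the lower bound, consider any algorithm. Denote the entries of $K_1$ by $K^{ii'}$, $i,i'\in\{0,1\}$, and put $c=K^{10}$.

*Step 1: Only $c$ enters the bound.* Let $r>s$ and $0\le s\le t$. As in Appendix B,

$$G_{s,r}=-E[G_{s+1}\varphi_{s+1}^*K_1\varphi_su_r].$$

By (12), $G_{s+1}=Y^0u_{s+1}^*+Y^1u_s^*$, where $Y^0$ and $Y^1$ depend only on inputs later than $u_s$. Averaging over $u_{s-1}$ reduces $\varphi_{s+1}^*K_1\varphi_s$ to $K^{00}u_{s+1}u_s^*+c$. Averaging over $u_s$, with $Eu_s=Eu_s^2=0$, then gives

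$$G_{s,r}=-c\,E[Y^0u_{s+1}^*u_r]=-c\,G_{s+1,r}.$$

Consequently, (14) equals $B_r\operatorname{col}(a_r,v_{r+1})$, where

$$a_r=\sum_{j=0}^r(-c)^jv_{r-j}\quad(r\ge0),\qquad a_r=v_r\quad(r<0).$$

By Lemma 1, the algorithm is no better than the optimal estimator in (7) with

$$\langle\nu_r\rangle=\Omega_r:=\langle\operatorname{col}(a_r,v_{r+1})\rangle\ge\lambda_-I.$$

*Step 2: Uniformity in $c$.* Take any sequence $\gamma\to0$ and any algorithms, with coefficients $c_\gamma$. Fix $\epsilon\in(0,1)$. After passing to a subsequence, one of two cases occurs.

In the first case, $c_\gamma\to c'$ with $|c'|<1$. For small $\gamma$, $\Omega_r\to\Sigma(1+c_\gamma q^{-1})$ as $r\to\infty$. This limit is continuous in $c_\gamma$. Hence

$$\Omega_r\ge(1-\epsilon)^2\,\Sigma(1+c'q^{-1}) \tag{F.1}$$

for small $\gamma$ and $r\ge r_0(\gamma)$.

In the second case, $\liminf|c_\gamma|\ge1$. Put $\rho_r^2=\sum_{j=0}^r|c_\gamma|^{2j}$, and let first $r\to\infty$ and then $\gamma\to0$. In this iterated limit, $\rho_r\to\infty$, and $|c_\gamma|^j/\rho_r\to0$ for each fixed $j$. The autocovariance $\psi_j$ of $v$ is square summable, since $\Phi_v$ is bounded. For any $j_0$,

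$$\frac{|E\,a_rv_{r+1}^*|}{\rho_r}\le\sum_{j<j_0}\frac{|c_\gamma|^j}{\rho_r}|\psi_{j+1}|+\Big(\sum_{j\ge j_0}|\psi_{j+1}|^2\Big)^{1/2}.$$

Also, $\|a_r\|^2\ge\lambda_-\rho_r^2$. Thus the variance of $a_r$ diverges, while its correlation coefficient with $v_{r+1}$ vanishes. For small $\gamma$ and large $r$,

$$\Omega_r\ge(1-\epsilon)\operatorname{diag}(\psi_0/\epsilon,\ \psi_0)\ge(1-\epsilon)^2\Sigma_0,$$

where the last step uses $|x+y|^2\le|x|^2/\epsilon+|y|^2/(1-\epsilon)$. So (F.1) holds with $c'=0$.

In both cases, apply Lemma 3a and let $\epsilon\to0$. This proves (22).

*Step 3: Attainability of $\Pi(\Sigma_1)$.* For MA(1) noise, equality follows from Theorem 4b. Otherwise, $v_1$ is correlated with some $v_s$, $s<0$. The last diagonal entry of $\Sigma_1$ is then $\psi_0-\Delta$, with $\Delta>0$.

The matrix $\Sigma(1+cq^{-1})$ is the covariance of $(w_0,v_1)^T$, which differs from $V_0$ by a linear function of earlier noise samples. It therefore dominates $\Sigma_1$, and its last diagonal entry is $\psi_0$. By (23),

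$$\Pi\big(\Sigma(1+cq^{-1})\big)^2\ge\Pi(\Sigma_1)^2+\Delta$$

for every $|c|<1$. ∎

## REFERENCES

[1] A. Ahlén, L. Lindbom, and M. Sternad, "Analysis of stability and performance of adaptation algorithms with time-invariant gains," *IEEE Trans. Signal Process.*, vol. 52, no. 1, 2004.

[2] L. Lindbom, M. Sternad, and A. Ahlén, "Tracking of time-varying mobile radio channels, Part I: The Wiener LMS algorithm," *IEEE Trans. Commun.*, vol. 49, no. 12, 2001.

[3] M. Sternad, L. Lindbom, and A. Ahlén, "Wiener design of adaptation algorithms with time-invariant gains," *IEEE Trans. Signal Process.*, vol. 50, no. 8, 2002.

[4] A. Benveniste, "Design of adaptive algorithms for the tracking of time-varying systems," *Int. J. Adapt. Control Signal Process.*, vol. 1, no. 1, 1987.

[5] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, no. 8, 1995.

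[6] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[7] I. D. Landau, D. Bismor, T.-B. Airimitoaie, B. Vau, and G. Buche, "Speeding up VSLMS adaptation algorithms using dynamic adaptation gain: Analysis and applications," arXiv:2404.12672, 2024.

[8] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, no. 6, 1986.

[9] S. C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," *IEEE Trans. Signal Process.*, vol. 43, no. 12, 1995.

[10] F. Hayashi and C. Sims, "Nearly efficient estimation of time series models with predetermined, but not exogenous, instruments," *Econometrica*, vol. 51, no. 3, 1983.

[11] L. P. Hansen, "A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators," *J. Econometrics*, vol. 30, 1985.

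[12] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. Cambridge, MA: MIT Press, 1983.

[13] Yu. A. Rozanov, *Stationary Random Processes*. San Francisco, CA: Holden-Day, 1967.

[14] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Upper Saddle River, NJ: Prentice-Hall, 2000.
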